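# The Accuracy Exponent of Low-Rank Nonnegative PCA and Orthogonal NMF

Claude

*Autonomous unpublished manuscript*

## Abstract

Asteris, Papailiopoulos and Dimakis approximate Nonnegative PCA (NNPCA) and Orthogonal Nonnegative Matrix Factorization (ONMF) by exploring a low-dimensional subspace. With $m$ rows, rank $r$ and $k$ components, the exploration reaches accuracy $\epsilon$ in time $O(m\,\epsilon^{-rk})$. We ask how far the exponent $rk$ can be lowered when $r$ and $k$ are fixed.

For one component and $r\ge3$, the answer is $(r-2)/3$, assuming the Strong Exponential Time Hypothesis for formulas of unbounded width. We give an algorithm that comes arbitrarily close to this exponent, and a reduction that excludes every smaller one.

For $k\ge3$ and $r\ge2k$, the Clique conjecture forces an exponent of at least $\frac{\omega}{9}(k-1)(r-2k+1)-2$, where $\omega\ge2$ is the exponent of matrix multiplication. This holds even for ONMF with additive error. The exponent $k(r-1)/2$ is achievable, so the remaining gap is a factor of at most $9/4+o(1)$ as $k$ and $r/k$ grow.

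## 1 Introduction

**Orthogonal NMF** Given a nonnegative matrix $\mathbf M$ with $m\ge k$ rows, ONMF approximates every row by a multiple of one of $k$ nonnegative prototypes. Let $\mathcal W_k$ be the set of nonnegative $m\times k$ matrices with orthonormal columns. The problem is

$$\text{(ONMF)}\qquad \mathcal E_\star=\min_{\mathbf W\in\mathcal W_k,\ \mathbf H\ge\mathbf 0}\|\mathbf M-\mathbf W\mathbf H^\top\|_F^2 .$$

We call a feasible pair *$\epsilon$-accurate* if its error is at most $\mathcal E_\star+\epsilon\|\mathbf M\|_F^2$.

**Nonnegative PCA** Eliminating $\mathbf H$ leaves a problem that makes sense for every real matrix:

$$\text{(NNPCA)}\qquad \mathcal V_\star=\max_{\mathbf W\in\mathcal W_k}\|\mathbf M^\top\mathbf W\|_F^2 .$$

Here a solution is *$\epsilon$-accurate* if its value is at least $(1-\epsilon)\mathcal V_\star$. For nonnegative inputs $\mathcal E_\star=\|\mathbf M\|_F^2-\mathcal V_\star$ [1], so accuracy for NNPCA implies accuracy for ONMF.

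Both main theorems of [1] rest on one subroutine, which solves NNPCA on a rank-$r$ matrix by testing $O(\epsilon^{-rk})$ candidates. We study the best possible cost of that subroutine. After an SVD the input may be taken to have $r$ columns, and all our hard instances have this form.

Throughout, $r$ and $k$ are fixed, entries are written in binary, and algorithms may be randomized. The columns of $\mathbf W$ may be returned unnormalized. The notation $\tilde O$ hides polynomials in the bit length of an entry and in $\log(m/\epsilon)$.

The *accuracy exponent* $e(r,k)$ is the infimum of the $b$ for which an $\epsilon$-accurate NNPCA solution on $m\times r$ matrices can be found in time $\tilde O(m\,\epsilon^{-b})$. Define $e_+(r,k)$ likewise for ONMF. By [1], $e_+(r,k)\le e(r,k)\le rk$.

**Assumptions** We reduce from satisfiability and from Clique.

- *CNF-SETH.* For no $\delta>0$ can satisfiability of CNF formulas with $n$ variables and at most $2^{\sqrt n}$ clauses, of any width, be decided in time $O(2^{(1-\delta)n})$. This follows from the same hypothesis for polynomially many clauses.
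- *The Clique conjecture.* Let $\gamma_\star$ be the infimum of the $\gamma$ such that, for infinitely many $K$, a $K$-clique in an $n$-vertex graph can be detected in time $O(n^{\gamma K})$. Nešetřil and Poljak [2] proved $\gamma_\star\le\omega/3$. The conjecture is that equality holds; see [3].

A subexponential algorithm for bounded-width satisfiability was recently announced (see the discussion in [4]). We therefore use neither ETH nor the bounded-width form of SETH. As far as we know, the announcement refutes neither assumption above.

**Our Contributions** For one component we determine the exponent.

**Theorem 1.** (NNPCA, algorithm) *Let $k=1$, $r\ge3$ and $\delta>0$. An $\epsilon$-accurate NNPCA solution on any $m\times r$ matrix can be computed in expected time $\tilde O(m\,\epsilon^{-(r-2)/3-\delta})$.*

**Theorem 2.** (NNPCA, lower bound) *Let $k=1$, $r\ge3$ and $a,b\ge0$. If an $\epsilon$-accurate NNPCA solution on $m\times r$ matrices can be computed in time $\tilde O(m^a\epsilon^{-b})$ with $a+3b<r-1$, then CNF-SETH is false.*

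Under CNF-SETH, therefore,

$$e(r,1)=\frac{r-2}{3}.$$

For several components we bound the coefficient of $rk$.

**Theorem 3.** (ONMF, lower bound) *Let $k\ge3$, $r\ge2k$, $a\ge1$ and $b\ge0$. If an $\epsilon$-accurate ONMF pair for entrywise positive $m\times r$ matrices can be computed in time $\tilde O(m^a\epsilon^{-b})$, then*

$$2a+b\ \ge\ \frac{\gamma_\star}{3}\,(k-1)(r-2k+1).$$

A coarser net than that of [1] gives an upper bound (Lemma 1). Under the Clique conjecture, for $k\ge3$ and $r\ge2k$,

$$\frac\omega9(k-1)(r-2k+1)-2\ \le\ e_+(r,k)\ \le\ e(r,k)\ \le\ \frac{k(r-1)}2 .$$

For large $k$ and $r/k$, the exponent of [1] can thus be divided by $2$, but not by more than $9/2+o(1)$.

**Related Work** Subspace methods for a single nonnegative component originate in [5]. Han, Li and Li [6] treat exact solution at fixed rank. Charikar and Hu [7] give constant-factor approximations of the ONMF error for arbitrary $k$.

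The closest lower bound is due to Bai, Fomin and Xu [4]. For all $k\ge2$ and $d\ge3$, they reduce Clique to exact $k$-means in $\mathbb R^d$ and show that the exponent $kd$ is necessary up to an absolute constant, unless Clique has much faster algorithms. Since $k$-means is a limiting case of ONMF, their result suggests a bound of order $rk$ here. Passing to that limit, however, costs a power of $\epsilon$. Theorem 3 uses a different construction, covers a narrower range of dimensions, and obtains an explicit constant for additive approximation.

Lower bounds for approximating $k$-means in unrestricted dimension appear in [8, 9]. Dimension-dependent lower bounds are also known for halfspace discrepancy [10] and for ReLU networks and zonotopes [11]. We know of no earlier sharp accuracy exponent for NNPCA.

We borrow several tools. Our algorithm uses random-sampling cuttings [12, 13], applied hierarchically as in [14]. Combining small diameter with few crossings is an idea from Matoušek's work on zonotopes [15]. Klusowski and Barron [16] relate squared ReLUs to third moments of the Fourier transform. We also use Schuler's width reduction [17], Chinese remaindering as in fine-grained reductions such as [18], and the principle that generic semialgebraic problems have quadratic growth [19].

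## 2 Algorithms and Lower Bounds

### 2.1 Overview

Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^r$ be the rows of $\mathbf M$, and write $t_+=\max(t,0)$. For a $k$-tuple $\mathbf C=(\mathbf c_j)$ of unit vectors, called *centers*, define

$$F(\mathbf C)=\sum_{i=1}^m\max_j\,\langle\mathbf x_i,\mathbf c_j\rangle_+^2 .\tag{1}$$

The first part of the next lemma is the reformulation behind [1]. The second is the familiar observation that a net loses only to second order at a maximum.

**Lemma 1.** *We have $\mathcal V_\star=\max_{\mathbf C}F(\mathbf C)$, and any $\mathbf C$ yields in linear time a feasible $\mathbf W$ of value at least $F(\mathbf C)$. Restricting the centers to a $\sqrt\epsilon$-net loses at most a factor $1-\epsilon$. Hence $e(r,k)\le k(r-1)/2$.*

*Proof.* See Appendix A.1. □

The intuition for the number $3$ in our bounds is as follows. When $k=1$, each summand of (1) is quadratic on either side of a hyperplane. Consider a cell of diameter $h$ that is crossed by an $h$ fraction of these hyperplanes. On that cell, $F$ is a single quadratic up to relative error $h^3$.

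Conversely, $F$ can contain an oscillation of wavelength $h$ and relative amplitude about $h^3$. We use such oscillations to hide a search problem with about $\epsilon^{-1/3}$ choices per coordinate. For $k\ge3$, oscillations of the same size arise where three clusters meet, and they let different centers interact.

### 2.2 Main Results

**The algorithm** Let $k=1$ and $d=r-1$. Since $F$ is homogeneous of degree two, we may search the boundary of the cube $[-1,1]^r$ in place of the sphere.

For a $d$-simplex $\Delta$ on that boundary, let $I_\Delta$ index the rows for which $\langle\mathbf x_i,\cdot\rangle$ takes both positive and negative values on $\Delta$. Let $\mathbf Q_\Delta$ be the sum of $\mathbf x_i\mathbf x_i^\top$ over the rows for which it is nonnegative throughout $\Delta$. Give row $i$ the weight $\|\mathbf x_i\|^2/\|\mathbf M\|_F^2+1/m$.

> **Algorithm 1** (parameters: a large integer constant $\rho$ and a depth $J$)
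>
> 1. Triangulate the boundary of the cube. These simplices have depth $0$.
> 2. For each simplex $\Delta$ of depth $i<J$ with $I_\Delta\ne\emptyset$:
>    - Sample $O(\rho\log\rho)$ rows of $I_\Delta$ by weight, and take their orthogonal hyperplanes.
>    - Add the hyperplanes of the coordinate grid of spacing $\rho^{-i-1}$ that cross $\Delta$.
>    - Triangulate the resulting arrangement in $\Delta$ without new vertices. The pieces are the children of $\Delta$.
>    - Compute $I_{\Delta'}$ and $\mathbf Q_{\Delta'}$ for every child $\Delta'$. Resample unless each $I_{\Delta'}$ has at most $1/\rho$ of the weight of $I_\Delta$.
> 3. On each leaf $\Delta$, approximately maximize $\mathbf c^\top\mathbf Q_\Delta\mathbf c/\|\mathbf c\|^2$ over $\mathbf c\in\Delta$.
> 4. Apply Lemma 1 to the direction with the largest quotient.

Appendix A.2 analyzes Algorithm 1 and proves Theorem 1.

**Cosine sums** Both reductions pass through functions of the form

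$$P(\mathbf Z)=\sum_\tau\beta_\tau\cos\big(2\pi\langle\boldsymbol\nu_\tau,\mathbf Z\rangle+\phi_\tau\big),\qquad\beta_\tau\ge0 .$$

The *weight* of $P$ is $S=\sum_\tau\beta_\tau$. We say that $P$ *encodes* a decision instance, with *range* $N$ and *threshold* $T$, if:

- on a yes-instance, $P(\mathbf Z)\ge T$ for some $\mathbf Z$ with all coordinates in $[0,N]$;
- on a no-instance, $P(\mathbf Z)\le T-0.9$ for every real $\mathbf Z$.

**Lemma 2.** *Fix $d\ge1$. A CNF formula with $n$ variables and at most $2^{\sqrt n}$ clauses can be turned in time $2^{o(n)}$ into a list of formulas, each with an encoding on $\mathbb R^d$. The input is satisfiable exactly when some formula in the list is. Each encoding has range $2^{n/d+o(n)}$, weight and number of terms $2^{o(n)}$, and frequencies in $[0,1]^d$.*

**Lemma 3.** *Fix $k\ge3$ and $d,\ell\ge1$, and let $K=(k-1)d\ell$. An $n$-vertex instance of $K$-Clique has an encoding in variables $\mathbf Z_1,\dots,\mathbf Z_{k-1}\in\mathbb R^d$ with range $(2n)^\ell$, with $O(n^2)$ terms, and with $S,|T|=O(n^8)$. It is computable in time $n^{O(1)}$. Every term has the form*

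$$\beta\cos\big(2\pi\langle\boldsymbol\nu,A\mathbf Z_j+B\mathbf Z_l\rangle+\phi\big),\tag{2}$$

*where $j<l$, $\|\boldsymbol\nu\|\le2$, $1\le A,B\le8n^2$ and $\frac12\le A/B\le2$.*

*Proof of Lemmas 2 and 3.* See Appendix A.3. □

Here and below, constant factors may depend on $\ell$, but the exponent in $n^{O(1)}$ does not.

**Nonnegative PCA** With one component, any cosine sum can be planted in the objective.

**Lemma 4.** *Let $P$ be an encoding on $\mathbb R^d$ with $t$ terms, weight $S\ge1$, range $N\ge1$ and frequencies in $[0,1]^d$. In time $\tilde O(tSN)$ one can build a matrix with $O(tSN)$ rows and $d+1$ columns such that any $\epsilon$-accurate one-component NNPCA solution decides the instance, where $1/\epsilon=O(S^5N^3)$.*

*Proof.* See Appendix A.4. □

*Proof of Theorem 2.* Apply Lemmas 2 and 4 with $d=r-1\ge2$. We obtain $2^{o(n)}$ matrices, each with $m\le2^{n/d+o(n)}$ and $1/\epsilon\le2^{3n/d+o(n)}$. Building and solving them takes time $2^{\max(1,\,a+3b)\,n/d+o(n)}$, including repetitions to reduce the error probability. If $a+3b<d$, this contradicts CNF-SETH. □

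**Orthogonal NMF** With positive rows and $k\ge3$, sums of the terms (2) can be planted.

**Lemma 5.** *Given an encoding from Lemma 3 with range $N$, a randomized algorithm builds in time $n^{O(1)}N^6$ a positive matrix with $d+2k-1$ columns and entries of $O(\log n)$ bits. With probability $1-o(1)$, any $\epsilon$-accurate ONMF pair with $k$ components decides the instance, where $1/\epsilon=n^{O(1)}N^3$.*

*Proof.* See Section 3 and Appendix A.7. □

*Proof of Theorem 3.* Take $d=r-2k+1$. By Lemmas 3 and 5, cliques of size $K=(k-1)d\ell$ can be detected in time $n^{3\ell(2a+b)+O(1)}$. Letting $\ell\to\infty$ gives $\gamma_\star\le3(2a+b)/((k-1)d)$. □

## 3 The Hard ONMF Instances

The planted oscillations have amplitude about $N^{-3}$, so the rest of the objective must be constant to that precision on a large set of configurations. We obtain such a set from a rotational symmetry that every optimal solution breaks.

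It is convenient to replace the rows by a finite measure $\mu$ and to write

$$F_\mu(\mathbf C)=\int\max_j\langle\mathbf x,\mathbf c_j\rangle_+^2\,d\mu(\mathbf x).$$

The matrix will be sampled from $\mu$ at the end.

**Coordinates** Let $r=d+2k-1$, $\mathbf o=\mathbf 1/\sqrt r$ and $\zeta=1/(4\sqrt r)$. Split $\mathbb R^r=E\oplus E'$ orthogonally, with $\mathbf o\in E$, $\dim E=k$ and $\dim E'=d+k-1$. Number the centers $0,\dots,k-1$ and write

$$\mathbf c_j=\mathbf a_j+\mathbf u_j\in E\oplus E',\qquad \mathbf z_j=\mathbf u_j-\mathbf u_0 .$$

For a small rational $\alpha\le\zeta/2$, place unit vectors $\mathbf b_0,\dots,\mathbf b_{k-1}\in E$ in a regular simplex around $\mathbf o$, with $\langle\mathbf b_j,\mathbf b_l\rangle=1-\alpha^2$ for $j\ne l$. Then $\|\mathbf b_j-\mathbf o\|\le2\alpha$. We choose these vectors, and an orthonormal basis of $E'$, with algebraic coordinates.

All our measures live on points $\mathbf x=\sum_j\theta_j\mathbf b_j+\mathbf y$, where $\theta$ is a probability vector and $\mathbf y$ lies in the ball $\mathcal B\subset E'$ of radius $\zeta$. Such points are within $1/(2\sqrt r)$ of $\mathbf o$, so their entries are positive.

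Let $\mathcal U$ be the set of configurations with $\|\mathbf c_j-\mathbf b_j\|\le\alpha^2/100$ for all $j$. For $\mathbf C\in\mathcal U$,

$$\big|\langle\mathbf x,\mathbf c_j\rangle-(1-\alpha^2+\alpha^2\theta_j)\big|\le\alpha^2/50 .\tag{3}$$

**The background** For a small rational $w>0$, let $\mu_0$ be the sum of four parts.

1. A unit mass at each $\mathbf b_j$.
2. For each $0\le j<l\le k-1$, mass $w$ distributed as $(\mathbf b_j+\mathbf b_l)/2+\mathbf y$. Here $\mathbf y$ is the projection to $E'$ of a uniform point on the sphere of radius $\zeta$ in a fixed odd-dimensional space containing $E'$.
3. For each $1\le j<l\le k-1$, mass $w^3$ distributed uniformly on $\mathcal T_{jl}+\mathcal B$, where $\mathcal T_{jl}$ is the triangle with corners $\mathbf b_0,\mathbf b_j,\mathbf b_l$.
4. For all $j,l$, including $j=l$, a mass $h_{jl}\in(0,w^3)$ at $\mathbf x_{jl}=(2\mathbf b_j+\mathbf b_l)/3$.

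The first part holds the centers in place, and the second pushes them apart in $E'$. The third is a reserve from which we later subtract mass. The fourth makes the problem generic. Both $\mu_0$ and $\mathcal U$ are invariant under orthogonal maps of $E'$.

Define

$$\Pi_{jl}(\mathbf y;\mathbf C)=\int_{\mathcal T_{jl}}\max_i\langle\mathbf x+\mathbf y,\mathbf c_i\rangle_+^2\,d\mathbf x .$$

**Lemma 6.** *For $\mathbf C\in\mathcal U$, the function $\Pi_{jl}(\cdot\,;\mathbf C)$ is a polynomial of degree at most $4$ on $\mathcal B$. Moreover, there are rational $\alpha,w,h_{jl}$, a configuration $\mathbf C^*\in\mathcal U$ and a constant $c>0$ such that $\mathbf C^*$ and $V_0=F_{\mu_0}(\mathbf C^*)$ are algebraic and:*

*(a) $\mathbf z_1^*,\dots,\mathbf z_{k-1}^*$ are linearly independent;*

*(b) $F_{\mu_0}(\mathbf C)\le V_0-c\,\delta(\mathbf C)^2$ on $\mathcal U$, where $\delta(\mathbf C)=\max_j\|\mathbf a_j-\mathbf a_j^*\|$;*

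*(c) $F_{\mu_0}(\mathbf C)\le V_0-c$ if no reordering of $\mathbf C$ lies in $\mathcal U$.*

*Proof.* See Appendix A.5. □

These constants depend only on $r$ and $k$ and are built into the reduction.

**Probes** Parametrize the plane of $\mathcal T_{jl}$ as $\mathbf x(\mathbf s)$ by the affine coordinates

$$s_1=\langle\mathbf x,\mathbf a_j^*-\mathbf a_0^*\rangle,\qquad s_2=\langle\mathbf x,\mathbf a_l^*-\mathbf a_0^*\rangle .$$

By (3), these are valid coordinates, and $\mathbf s=\mathbf 0$ is an interior point of the triangle where three clusters meet. Fix a piecewise polynomial $C^4$ function $0\le\chi\le1$, with rational data, that is supported inside the triangle and equals $1$ near $\mathbf 0$. Put

$$\kappa(\boldsymbol\lambda)=\frac{\lambda_1\lambda_2(\lambda_1+\lambda_2)}{2\langle\mathbf x(\mathbf 0),\mathbf a_0^*\rangle}.$$

The next lemma shows that an oscillating density on a translate of the triangle reads off the position of the meeting point.

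**Lemma 7.** *There is a constant $\delta_0>0$ with the following property. Let $\mathbf C\in\mathcal U$ and $\mathbf y\in E'$ satisfy $\delta(\mathbf C),\|\mathbf y\|\le\delta_0$. Let $\lambda_1,\lambda_2\ge1$ have ratio in $[\frac12,2]$. Then for every $\phi$,*

$$\begin{aligned}\kappa(\boldsymbol\lambda)&\int\chi(\mathbf s)\sin(\langle\boldsymbol\lambda,\mathbf s\rangle-\phi)\,\max_i\langle\mathbf x(\mathbf s)+\mathbf y,\mathbf c_i\rangle_+^2\,d\mathbf s\\&=\cos\big(\langle\mathbf y,\lambda_1\mathbf z_j+\lambda_2\mathbf z_l\rangle+\phi\big)+O\big(\|\mathbf y\|+\|\boldsymbol\lambda\|\,\delta(\mathbf C)+\|\boldsymbol\lambda\|^{-1}\big).\end{aligned}$$

*Proof.* See Appendix A.6. □

The instance contains one probe for each term (2). We add a constant to each probe's density to make it nonnegative. Since $\Pi_{jl}$ is a polynomial in $\mathbf y$, the effect of that constant can be cancelled exactly by reweighting the reserve.

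## 4 Conclusions

Under CNF-SETH, one nonnegative component of a matrix of rank $r\ge3$ has accuracy exponent exactly $(r-2)/3$. Under the Clique conjecture, the exponents of NNPCA and ONMF lie between $(\omega/9-o(1))rk$ and $rk/2$ when $k$ and $r/k$ are large.

We have not determined the exact exponent for $k\ge2$. Our bounds concern fixed $r$ and $k$ as $\epsilon\to0$, and do not address the regime in which the sketch rank grows with $1/\epsilon$.

# Supplemental Material

## A Proofs

### A.1 Proof of Lemma 1

Let $\mathbf W$ be optimal. Its columns $\mathbf w_j$ have disjoint supports $I_j$. For any centers $\mathbf c_j'$, Cauchy–Schwarz gives

$$\sum_j\langle\mathbf M^\top\mathbf w_j,\mathbf c_j'\rangle_+^2\le\sum_j\sum_{i\in I_j}\langle\mathbf x_i,\mathbf c_j'\rangle_+^2\le F(\mathbf C').$$

Taking $\mathbf c_j'$ in the direction of $\mathbf M^\top\mathbf w_j$ yields $\mathcal V_\star\le\max F$. Taking it within $\sqrt\epsilon$ of that direction yields $F(\mathbf C')\ge(1-\epsilon/2)^2\mathcal V_\star\ge(1-\epsilon)\mathcal V_\star$. A $\sqrt\epsilon$-net with $O(\epsilon^{-(r-1)/2})$ points is obtained by normalizing a grid on the boundary of the cube.

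Conversely, given $\mathbf C$, assign each row to a center attaining the maximum in (1). If a class is empty, move into it a row from a class of size at least two, and point its center along that row. The sum of the rows' contributions does not decrease.

Now let $\mathbf w_j$ be the normalized positive part of $\mathbf M\mathbf c_j$, restricted to class $j$. If that vector is zero, use any nonnegative unit vector supported on the class. Then $\|\mathbf M^\top\mathbf w_j\|^2$ is at least the contribution of class $j$. □

### A.2 Proof of Theorem 1

**Accuracy.** The weights sum to $2$. A simplex of depth $i$ therefore satisfies

$$\operatorname{diam}\Delta=O(\rho^{-i}),\qquad\sum_{q\in I_\Delta}\|\mathbf x_q\|^2\le2\rho^{-i}\|\mathbf M\|_F^2,\qquad|I_\Delta|\le2m\rho^{-i}.$$

For $q\in I_\Delta$, the form $\langle\mathbf x_q,\cdot\rangle$ vanishes somewhere in $\Delta$. On every leaf and for all $\mathbf c\in\Delta$, it follows that

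$$0\le F(\mathbf c)-\mathbf c^\top\mathbf Q_\Delta\mathbf c\le(\operatorname{diam}\Delta)^2\sum_{q\in I_\Delta}\|\mathbf x_q\|^2=O(\rho^{-3J})\|\mathbf M\|_F^2 .$$

Choose $J$ with $\rho^J=O(\epsilon^{-1/3})$ so that this is at most $\epsilon\|\mathbf M\|_F^2/(4r)$. Solve the leaf problems to the same additive accuracy. Since $\|\mathbf c\|\ge1$ on the boundary of the cube, the output has value at least $\mathcal V_\star-\epsilon\|\mathbf M\|_F^2/(2r)$.

The values of $F$ at the $2r$ signed coordinate vectors sum to $\|\mathbf M\|_F^2$. Hence $\mathcal V_\star\ge\|\mathbf M\|_F^2/(2r)$, and the output is $\epsilon$-accurate.

**Time.** Only $O(\rho)$ grid hyperplanes cross $\Delta$. So $\Delta$ has at most $D=C(\rho\log\rho)^d$ children, where $C$ depends only on $r$.

By Fact 1 in Appendix B, each sample succeeds with probability at least $1/2$. Only rows of $I_\Delta$ are needed to update the lists and matrices. A subdivision thus takes $O(|I_\Delta|)$ expected operations, and the total is

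$$O\Big(\sum_{i<J}D^i\,m\rho^{-i}\Big)=O\big(m\,(\rho^J)^{\,d-1+o(1)}\big),$$

where $o(1)$ tends to zero as $\rho\to\infty$. Every subdivided simplex has $|I_\Delta|\ge1$, so this also bounds the number of leaves.

Each new vertex solves a linear system of fixed size, formed from input hyperplanes, grid hyperplanes and facets of the parent. Bit lengths therefore grow by a factor depending only on $r$ at each level, and by $(\rho^J)^{O(1/\log\rho)}$ overall. A leaf problem is semialgebraic of fixed size. It can be solved to the required accuracy in time polynomial in its bit length and $\log(1/\epsilon)$ [20].

For large enough $\rho$, the expected time is $\tilde O(m\,\epsilon^{-(d-1)/3-\delta})$. □

### A.3 Proofs of Lemmas 2 and 3

Both proofs first define a sum $P_0$ that behaves correctly at integer points, and then penalize all other points. Suppose $P_0$ is $L$-Lipschitz, with $L\ge1$. Suppose $\Gamma$ vanishes on the integer lattice and is at least $4\varrho^2$ at distance $\varrho$ from it. Since $L\varrho-4L^2\varrho^2\le1/16$,

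$$P_0(\mathbf Z)-L^2\Gamma(\mathbf Z)\le\max_{\mathbf Z'\text{ integral}}P_0(\mathbf Z')+\tfrac1{16}\qquad\text{for all real }\mathbf Z.\tag{4}$$

We build $\Gamma$ from the function $g(t)=1-\cos2\pi t\ge8\operatorname{dist}(t,\mathbb Z)^2$. The constant term of the penalty is absorbed into the threshold.

**Lemma 2.** First reduce the width to $q=\lceil n^{2/3}\rceil$, following [17]. Output the formula obtained by cutting every longer clause down to its first $q$ literals. Then, for each longer clause, set those $q$ literals to false in the uncut formula and recurse.

A satisfying assignment either satisfies the cut formula or survives in one of the branches. Conversely, if any output formula is satisfiable, so is the input. The depth is at most $n/q$, so there are $2^{O(n^{5/6})}$ outputs.

Fix one output. Let $s=\lceil n^{1/4}\rceil$ and $\ell=\lceil n/(ds)\rceil$. Split the variables into blocks of size at most $s$, indexed by $(i,h)\in[d]\times[\ell]$. For large $n$ there are distinct primes $p_1,\dots,p_\ell\in[2^s,2^{s+1}]$.

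An integer vector $\mathbf Z$ assigns to block $(i,h)$ the last $s$ bits of $Z_i\bmod p_h$. By the Chinese remainder theorem, every assignment arises with $0\le Z_i<N$, where $N=2^{(s+1)\ell}=2^{n/d+o(n)}$.

A clause is a $\{0,1\}$-valued function of at most $q$ residues. Its discrete Fourier expansion has at most $2^{(s+1)q}=2^{o(n)}$ terms, with coefficients of modulus at most $1$. On integer points each character is $e^{2\pi\mathrm i\langle\boldsymbol\nu,\mathbf Z\rangle}$ for some $\boldsymbol\nu\in[0,1)^d$.

Sum over the clauses and take real parts. This gives a cosine sum $P_0$ that counts satisfied clauses at integer points, with $L=2^{o(n)}$. Apply (4) with $\Gamma=\sum_ig(Z_i)$. The gap between the two cases is at least $15/16>0.9$. □

**Lemma 3.** Create $K$ slots $v=(j,i,h)\in[k-1]\times[d]\times[\ell]$. For large $n$, give them distinct primes $p_v\in[n,2n]$. At an integer point, slot $v$ holds the vertex $Z_{ji}\bmod p_v$, where labels from $n$ upward denote isolated vertices. Every filling of the slots arises with coordinates in $[0,(2n)^\ell]$.

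The number of pairs of slots holding adjacent vertices can reach $\binom K2$ exactly when there is a $K$-clique. Expand the indicator for slots $v=(j,i,h)$ and $v'=(l,i',h')$ in characters. There are $Q=p_vp_{v'}\le4n^2$ of them, with coefficients of modulus at most $1$. They have the form

$$\exp\Big(2\pi\mathrm i\Big(\frac{q\,Z_{ji}}{p_v}+\frac{q'Z_{li'}}{p_{v'}}\Big)\Big),\qquad0\le q<p_v,\quad0\le q'<p_{v'} .$$

Set $\boldsymbol\nu=(q/p_v)\mathbf e_i+(q'/p_{v'})\mathbf e_{i'}$.

- If $j\ne l$, choose integers $A,B\in[Q,2Q)$ whose residues modulo $(p_v,p_{v'})$ are $(1,0)$ and $(0,1)$, respectively.
- If $j=l$, replace $l$ by any other index in $[k-1]$, and take $A=Q+1$, $B=Q$.

In both cases the character equals $\exp(2\pi\mathrm i\langle\boldsymbol\nu,A\mathbf Z_j+B\mathbf Z_l\rangle)$ at integer points. Take real parts, exchanging the two indices where needed. This gives a sum $P_0$ of $O(n^2)$ terms of the form (2), with $L=O(n^4)$.

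For each $j$ pick some $j'\ne j$ in $[k-1]$, and put

$$\Gamma=\sum_{j,i}\big[g(2Z_{ji}+Z_{j'i})+g(Z_{ji}+Z_{j'i})\big].$$

The two arguments differ by $Z_{ji}$, so each bracket is at least $4\operatorname{dist}(Z_{ji},\mathbb Z)^2$. The new cosines also have the form (2). Now (4) gives the encoding, with weight $O(L^2)=O(n^8)$. □

### A.4 Proof of Lemma 4

**Splines.** The quadratic B-spline

$$\psi(u)=\frac12\sum_{i=0}^3(-1)^i\binom3i(u-i)_+^2$$

is nonnegative and supported on $[0,3]$, and its integer translates sum to $1$. Let $h=1/(200S)$ and $g_\tau(u)=\beta_\tau(1+\cos(2\pi u+\phi_\tau))\ge0$. Define

$$\widetilde P(\mathbf Z)=\sum_\tau\sum_{q=-3}^{\lceil dN/h\rceil}g_\tau(qh)\,\psi\big(\langle\boldsymbol\nu_\tau,\mathbf Z\rangle/h-q\big).$$

If $q$ ranged over all integers, this would be within $6\pi Sh<0.1$ of $P+S$. The omitted terms are nonnegative and vanish on $[0,N]^d$. Therefore

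$$0\le\widetilde P\le\min(2S,\ P+S+0.1)\ \text{ on }\mathbb R^d,\qquad\widetilde P\ge P+S-0.1\ \text{ on }[0,N]^d.\tag{5}$$

**Homogenization.** Let $\Omega=N\sqrt{20dS}$ and write $\mathbf c=(s,\mathbf y)\in\mathbb R\times\mathbb R^d$. In the expansion of $\widetilde P$, replace each $(\langle\boldsymbol\nu_\tau,\mathbf Z\rangle/h-q-i)_+^2$ by $(\Omega\langle\boldsymbol\nu_\tau,\mathbf y\rangle/h-(q+i)s)_+^2$. This gives a signed sum

$$G(\mathbf c)=\sum_p\sigma_p\langle\mathbf v_p,\mathbf c\rangle_+^2$$

with $O(tSN)$ terms, where $\sum_p|\sigma_p|=O(S^2N)$ and $\|\mathbf v_p\|^2=O(S^3N^2)$.

For $s>0$ we have $G=s^2\widetilde P(\Omega\mathbf y/s)$. Third differences annihilate quadratics, and $(-u)_+^2=u^2-u_+^2$. Hence $G=-s^2\widetilde P(\Omega\mathbf y/s)\le0$ for $s<0$, and $G=0$ for $s=0$.

On a no-instance, $T-0.9\ge\sup P\ge-S$. So (5) gives $G\le T+S-0.8$ on the whole unit sphere.

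On a yes-instance with witness $\mathbf Z$, take the unit vector proportional to $(1,\mathbf Z/\Omega)$. It has $s^2\ge1-dN^2/\Omega^2=1-1/(20S)$. So (5) gives $G\ge T+S-0.2$ there.

**Removing the signs.** Let $\Lambda=1+\sum_p|\sigma_p|\|\mathbf v_p\|^2=O(S^5N^3)$. Create the row $\operatorname{sign}(\sigma_p)\sqrt{|\sigma_p|}\,\mathbf v_p$ for each $p$. These rows contribute $G(\mathbf c)+\mathbf c^\top\mathbf Q\mathbf c$ to (1), where

$$\mathbf Q=\sum_{\sigma_p<0}|\sigma_p|\mathbf v_p\mathbf v_p^\top\preceq(\Lambda-1)\mathbf I .$$

Factor $\Lambda\mathbf I-\mathbf Q=\sum_{i=1}^{d+1}\mathbf f_i\mathbf f_i^\top$ and add the rows $\pm\mathbf f_i$. On the sphere we now have $F=\Lambda+G\le2\Lambda-1$.

Compute the entries to $O(\log(tSN))$ bits, so that $F$ changes by at most $0.01$. Set $\epsilon=1/(20\Lambda)$. By Lemma 1, an $\epsilon$-accurate solution has value at least $\Lambda+T+S-0.31$ on a yes-instance and at most $\Lambda+T+S-0.79$ on a no-instance. □

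### A.5 Proof of Lemma 6

**Polynomiality.** By (3), only the centers $0,j,l$ can attain the maximum on $\mathcal T_{jl}+\mathbf y$. After a common shift and scaling, their affine functions are within $1/50$ of the three barycentric coordinates.

They therefore divide the triangle into three quadrilaterals. The vertices are the corners, one point inside each side, and one interior meeting point. Changing $\mathbf y$ only adds the constants $\langle\mathbf y,\mathbf u_i\rangle$ to the three functions. So these vertices, and the function values at them, are affine in $\mathbf y$.

The integral of a squared affine function over a triangle equals the area times a quadratic form in its vertex values. Splitting each quadrilateral in two shows that $\Pi_{jl}$ has degree at most $4$ in $\mathbf y$. Its coefficients are rational functions of $\mathbf C$.

We next prove (c) and (a) for every maximizer of $F_{\mu_0}$ in $\mathcal U$ and every choice of the $h_{jl}$. We then choose the $h_{jl}$ to obtain (b).

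**Part (c).** The unit masses contribute at most $k$, with equality only at reorderings of $(\mathbf b_j)$. By compactness, they contribute at most $k-c_1$ outside the reorderings of $\mathcal U$, for some $c_1=c_1(\alpha)>0$. The other parts contribute between $0$ and $O(w)$, and the maximum over $\mathcal U$ is at least $k$. So (c) holds once $w$ is small in terms of $\alpha$.

**Part (a).** In this step, implied constants do not depend on $\alpha$, $w$ or the $h_{jl}$. For $\mathbf C\in\mathcal U$, write $\mathbf c_j=\mathbf b_j+w\boldsymbol\xi_j$. Let $\boldsymbol\xi_j'=\mathbf u_j/w$ be the $E'$ component of $\boldsymbol\xi_j$. Then

$$\langle\mathbf b_j,\mathbf c_j\rangle=1-w^2\|\boldsymbol\xi_j\|^2/2 .$$

Compared with $\boldsymbol\xi=\mathbf 0$, the first part of $\mu_0$ loses at least $w^2\|\boldsymbol\xi\|^2/2$. The second gains $O(w^2\|\boldsymbol\xi\|)$, and the last two gain $O(w^3)$. Thus every maximizer has $\|\boldsymbol\xi\|=O(1)$.

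For bounded $\boldsymbol\xi$ and $i\in\{j,l\}$,

$$\big\langle\tfrac12(\mathbf b_j+\mathbf b_l)+\mathbf y,\ \mathbf c_i\big\rangle=1-\tfrac{\alpha^2}2+w\langle\mathbf y,\boldsymbol\xi_i'\rangle+O(w(\alpha+w)).$$

Let $\sigma=\mathbb E|\langle\mathbf y,\mathbf v\rangle|>0$, where $\mathbf v\in E'$ is a unit vector and $\mathbf y$ is distributed as in the second part. Let $\varrho_{jl}=\|\boldsymbol\xi_j'-\boldsymbol\xi_l'\|$. Using $2\max(p,q)=p+q+|p-q|$ and $\mathbb E\mathbf y=\mathbf 0$, we obtain

$$F_{\mu_0}=\text{const}+w^2\big(\Psi+O(\alpha+w)\big),\qquad\Psi=-\sum_j\|\boldsymbol\xi_j\|^2+\sigma\sum_{j<l}\varrho_{jl}.$$

Since $\sum_j\|\boldsymbol\xi_j\|^2\ge\frac1k\sum_{j<l}\varrho_{jl}^2$,

$$\Psi\le\Psi^*-\frac1k\sum_{j<l}\Big(\varrho_{jl}-\frac{k\sigma}2\Big)^2,\qquad\Psi^*=\binom k2\frac{k\sigma^2}4 .$$

The value $\Psi^*-O(w^2)$ is attained. To see this, let the $\boldsymbol\xi_j'$ form a centered regular simplex of side $k\sigma/2$, and put

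$$\mathbf c_j=(1-w^2\|\boldsymbol\xi_j'\|^2)^{1/2}\,\mathbf b_j+w\boldsymbol\xi_j'.$$

This configuration lies in $\mathcal U$ for small $w$.

Every maximizer therefore has $\varrho_{jl}=k\sigma/2+O(\sqrt{\alpha+w})$. Choose $\alpha$, and then $w$, small enough. The Gram matrix of the $\mathbf z_j/w$ is then close to that of the edges at one vertex of a regular simplex, and so is positive definite.

**Part (b).** On $\mathcal U$, the function $F_{\mu_0}$ is semialgebraic over the real algebraic numbers. This is immediate for the point masses. For the third part it follows from polynomiality.

For the second part, let $p,q>0$ be the inner products of a point with the two competing centers. Then

$$\max(p,q)^2=\tfrac12(p^2+q^2)+\tfrac12|p-q|(p+q).$$

Condition on the component of $\mathbf y$ along $\mathbf u_j-\mathbf u_l$, or along any direction if that vector is zero. Both $p-q$ and the conditional mean of $p+q$ are affine in this component. Its density is a polynomial on $[-\zeta,\zeta]$, because the sphere lies in a space of odd dimension at least $3$. The expectation is thus semialgebraic.

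By (3), the fourth part contributes $\langle\mathbf h,\mathbf q(\mathbf C)\rangle$, where $q_{jl}(\mathbf C)=\langle\mathbf x_{jl},\mathbf a_j\rangle^2$. Let $V(\mathbf h)=\max_{\mathcal U}F_{\mu_0}$. By Fact 2 in Appendix B, we can fix a rational $\mathbf h$ near which $V$ is $C^2$, together with an algebraic maximizer $\mathbf C^*$.

For some constant $L$, all small $\mathbf g$ and all $\mathbf C\in\mathcal U$,

$$F_{\mu_0}(\mathbf C)+\langle\mathbf g,\mathbf q(\mathbf C)\rangle\le V(\mathbf h+\mathbf g)\le V_0+\langle\mathbf g,\nabla V(\mathbf h)\rangle+L\|\mathbf g\|^2 .$$

Since $\mathbf q$ is bounded, we may enlarge $L$ until $\mathbf g=(\mathbf q(\mathbf C)-\nabla V(\mathbf h))/(2L)$ is always small enough. Substituting gives

$$F_{\mu_0}(\mathbf C)\le V_0-\|\mathbf q(\mathbf C)-\nabla V(\mathbf h)\|^2/(4L).$$

In particular, $\nabla V(\mathbf h)=\mathbf q(\mathbf C^*)$. On $\mathcal U$ we have $\langle\mathbf x_{jl},\mathbf a_j\rangle\ge\frac12$, so

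$$|q_{jl}(\mathbf C)-q_{jl}(\mathbf C^*)|\ge|\langle\mathbf x_{jl},\mathbf a_j-\mathbf a_j^*\rangle| .$$

For fixed $j$, the vectors $\mathbf x_{jl}$ form a basis of $E$. This proves (b). □

### A.6 Proof of Lemma 7

Write $\delta=\delta(\mathbf C)$ and $f_i=\langle\mathbf x(\mathbf s)+\mathbf y,\mathbf c_i\rangle$. On the support of $\chi$, the maximum is $f=\max(f_0,f_j,f_l)>0$.

Change variables to $\mathbf t=(f_j-f_0,\ f_l-f_0)$. By the definition of $\mathbf s$,

$$\mathbf s=\mathbf s^*+\mathbf J\mathbf t,\qquad\mathbf J=\mathbf I+O(\delta),\qquad\mathbf s^*=-\big(\langle\mathbf y,\mathbf z_j\rangle,\langle\mathbf y,\mathbf z_l\rangle\big)+O(\delta).$$

Put $\boldsymbol\lambda'=\mathbf J^\top\boldsymbol\lambda$. The ratio assumption gives $\lambda_i'=\lambda_i(1+O(\delta))$. For small $\delta_0$, both $\lambda_i'$ are positive and of order $\|\boldsymbol\lambda\|$, and $\chi(\mathbf s^*)=1$.

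Almost everywhere,

$$f^2=f_0^2+t_1(2f_0+t_1)\,\mathbb 1[t_1>\max(0,t_2)]+t_2(2f_0+t_2)\,\mathbb 1[t_2>\max(0,t_1)].\tag{6}$$

We integrate each term against $\chi\,e^{\mathrm i\langle\boldsymbol\lambda',\mathbf t\rangle}$. The first gives $O(\|\boldsymbol\lambda\|^{-4})$, since $\chi f_0^2$ is $C^4$ with compact support.

For the other two, use the identity

$$\int_0^\infty g\,e^{\mathrm ipu}du=\frac{\mathrm i}{p}\Big(g(0)+\int_0^\infty g'e^{\mathrm ipu}du\Big)$$

for compactly supported $g$. Let $G$ be compactly supported with bounded $C^4$ norm, and let $|p|,|q|$ be of order $\|\boldsymbol\lambda\|$. Applying the identity repeatedly in both variables gives

$$\int_0^\infty\!\!\int_0^\infty u\,G(u,v)\,e^{\mathrm i(pu+qv)}\,du\,dv=\frac{-\mathrm i\,G(0,0)}{p^2q}+O(\|\boldsymbol\lambda\|^{-4}).$$

For the second term of (6), take $(u,v)=(t_1,t_1-t_2)$. Then $p=\lambda_1'+\lambda_2'$, $q=-\lambda_2'$ and $G(0,0)=2f_0(\mathbf s^*)$. The third term is symmetric. The two main terms add up to

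$$\frac{2\mathrm if_0(\mathbf s^*)}{(\lambda_1'+\lambda_2')^2}\Big(\frac1{\lambda_2'}+\frac1{\lambda_1'}\Big)=\frac{2\mathrm if_0(\mathbf s^*)}{\lambda_1'\lambda_2'(\lambda_1'+\lambda_2')}.$$

Now $f_0(\mathbf s^*)=\langle\mathbf x(\mathbf 0),\mathbf a_0^*\rangle+O(\delta+\|\mathbf y\|)$ and $\det\mathbf J=1+O(\delta)$. Returning to the variable $\mathbf s$,

$$\kappa(\boldsymbol\lambda)\int\chi f^2e^{\mathrm i\langle\boldsymbol\lambda,\mathbf s\rangle}d\mathbf s=\mathrm i\,e^{\mathrm i\langle\boldsymbol\lambda,\mathbf s^*\rangle}+O\big(\delta+\|\mathbf y\|+\|\boldsymbol\lambda\|^{-1}\big).$$

Finally, $\langle\boldsymbol\lambda,\mathbf s^*\rangle=-\langle\mathbf y,\lambda_1\mathbf z_j+\lambda_2\mathbf z_l\rangle+O(\|\boldsymbol\lambda\|\delta)$. Multiply by $e^{-\mathrm i\phi}$ and take imaginary parts. □

### A.7 Proof of Lemma 5

Assume that $n$ is large. Identify $\mathbb R^d$ with the first $d$ coordinates of $E'$. For a configuration $\mathbf C$, let $\mathbf Z_j(\mathbf C)$ be $nN$ times the projection of $\mathbf z_j$ to these coordinates.

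**The measure.** Set $\eta=n^{-45}N^{-3}$. For each term $\tau$ of the form (2), with indices $j<l$, define

$$\mathbf y_\tau=n^{-9}\boldsymbol\nu_\tau,\qquad\boldsymbol\lambda_\tau=2\pi n^{10}N\,(A_\tau,B_\tau),\qquad\sigma_\tau=\eta\,\beta_\tau\,\kappa(\boldsymbol\lambda_\tau).$$

Then $n^{10}\le\|\boldsymbol\lambda_\tau\|=O(n^{12}N)$, and

$$\sum_\tau\sigma_\tau=O(\eta\cdot n^8\cdot n^{36}N^3)=O(1/n).$$

Let $R$ be the reproducing kernel of the polynomials of degree at most $4$ under the uniform probability measure $d\mathbf y$ on $\mathcal B$. That is, $p(\mathbf y')=\int R(\mathbf y',\mathbf y)p(\mathbf y)\,d\mathbf y$ for every such polynomial $p$. The kernel is a fixed polynomial, so it is bounded on $\mathcal B\times\mathcal B$.

Obtain $\mu$ from $\mu_0$ by two changes for each $\tau$:

- On $\mathcal T_{jl}+\mathbf y_\tau$, add the measure $\sigma_\tau\big(1+\chi(\mathbf s)\sin(\langle\boldsymbol\lambda_\tau,\mathbf s\rangle-\phi_\tau)\big)\,d\mathbf s$.
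- On $\mathcal T_{jl}+\mathcal B$, subtract the measure $\sigma_\tau R(\mathbf y_\tau,\mathbf y)\,d\mathbf s\,d\mathbf y$.

The added measures are nonnegative. The subtracted densities total $O(1/n)$ in absolute value, while the third part of $\mu_0$ has constant positive density. Hence $\mu\ge0$. Also $|F_\mu-F_{\mu_0}|=O(1/n)$ everywhere.

For $\mathbf C\in\mathcal U$, the function $\Pi_{jl}(\cdot\,;\mathbf C)$ is a polynomial of degree at most $4$. So each subtraction exactly cancels the contribution of the constant $1$ in the matching addition. When also $\delta(\mathbf C)\le\delta_0$, Lemma 7 gives

$$F_\mu(\mathbf C)=F_{\mu_0}(\mathbf C)+\eta\,P(\mathbf Z(\mathbf C))+O\big(\eta/n+\eta\,n^{20}N\,\delta(\mathbf C)\big).\tag{7}$$

**No-instances.** Suppose that no reordering of $\mathbf C$ lies in $\mathcal U$ with $\delta\le\delta_0$. By Lemma 6(b) and (c), $F_\mu(\mathbf C)$ is below $V_0$ by a constant, whereas $\eta|T|=o(1)$.

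Otherwise, reorder $\mathbf C$ and combine (7) with Lemma 6(b). For every $\delta\ge0$,

$$-c\delta^2+O(\eta n^{20}N\delta)\le O(\eta^2n^{40}N^2)=o(\eta).$$

In both cases,

$$F_\mu(\mathbf C)\le V_0+\eta\,(T-0.9+o(1)).\tag{8}$$

**Yes-instances.** Arrange a witness as a $d\times(k-1)$ matrix $\mathbf Z$, and put $\overline{\mathbf Z}=\mathbf Z/(nN)$. Let $\mathbf G$ be the Gram matrix of $\mathbf z_1^*,\dots,\mathbf z_{k-1}^*$. It is a fixed positive definite matrix by Lemma 6(a). The entries of $\overline{\mathbf Z}$ lie in $[0,1/n]$, so the matrix

$$\begin{pmatrix}\overline{\mathbf Z}\\ (\mathbf G-\overline{\mathbf Z}^\top\overline{\mathbf Z})^{1/2}\end{pmatrix}$$

is well defined. Its columns lie in $E'$ and have Gram matrix $\mathbf G$. Some orthogonal map of $E'$ therefore sends the $\mathbf z_j^*$ to these columns.

Apply this map to $\mathbf C^*$. The resulting $\mathbf C\in\mathcal U$ has $F_{\mu_0}(\mathbf C)=V_0$, $\delta(\mathbf C)=0$ and $\mathbf Z(\mathbf C)=\mathbf Z$. By (7),

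$$F_\mu(\mathbf C)\ge V_0+\eta\,(T-o(1)).\tag{9}$$

**Sampling.** The total mass $|\mu|$ is $O(1)$. Draw $m=\lceil n\eta^{-2}\rceil$ independent points from $\mu/|\mu|$, scale them by $\sqrt{|\mu|/m}$, and use them as the rows of $\mathbf M$.

The integrand is bounded and $O(1)$-Lipschitz in $\mathbf C$. At a fixed $\mathbf C$, Hoeffding's inequality bounds the probability that $|F-F_\mu|>\eta/20$ by $e^{-\Omega(n)}$. An $(\eta/n)$-net of the configurations has size polynomial in $n$. So with probability $1-o(1)$ we have $|F-F_\mu|\le\eta/10$ everywhere, even after rounding the entries to $O(\log n)$ bits.

The measure $\mu$ is a mixture of $O(n^2)$ explicit pieces. Each is a point mass, or is obtained from a bounded density on a sphere, a triangle, or the product of a triangle and a ball. Rejection sampling generates a row to this precision in time $n^{O(1)}$, with total variation error $o(1/m)$. The required algebraic constants can be approximated within the same time.

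Finally, $\|\mathbf M\|_F^2=O(1)$. With $\epsilon=\eta/n$, an $\epsilon$-accurate ONMF pair satisfies

$$\mathcal V_\star\ge\|\mathbf M^\top\mathbf W\|_F^2\ge\|\mathbf M\|_F^2-\|\mathbf M-\mathbf W\mathbf H^\top\|_F^2\ge\mathcal V_\star-o(\eta).$$

By Lemma 1, (8) and (9), comparing $\|\mathbf M^\top\mathbf W\|_F^2$ with $V_0+\eta(T-\frac12)$ decides the instance. □

## B Auxiliary Technical Results

**Fact 1** ([12, 13]). *Fix $d$, and let $\rho\ge2$. From a finite weighted family of hyperplanes in $\mathbb R^d$, draw $C_d\,\rho\log\rho$ members independently by weight, where $C_d$ is a suitable constant. With probability at least $1/2$, every open simplex that meets no sampled hyperplane meets hyperplanes of at most a $1/\rho$ fraction of the total weight. An arrangement of $s\ge1$ hyperplanes inside a simplex can be triangulated into $O(s^d)$ simplices without new vertices.*

**Fact 2** ([20]). *Maximizing a continuous semialgebraic function over a compact semialgebraic set, in some of its variables, gives a semialgebraic function of the others. A semialgebraic function on an open set is $C^2$ on a dense open subset. A nonempty semialgebraic set defined over the real algebraic numbers contains a point with algebraic coordinates.*
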